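\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{algorithm,algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\rx}{\mathsf{x}}
\newcommand{\ry}{\mathsf{y}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\title{Oracle Calls versus Model Size in DC Programming\\ via Polyhedral Underestimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

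\begin{document}
\maketitle

\begin{abstract}\noindent
Cutting-plane methods minimize a difference $g-h$ of convex functions by replacing $g$ with a polyhedral underestimator. On an $n$-dimensional box, uniform accuracy $\epsilon$ can require about $\epsilon^{-n/2}$ pieces. Suppose that $\epsilon^{-\alpha}$ pieces suffice if accuracy is required only where the relaxed objective is not much above the optimal value. We ask how much of this saving an algorithm can realize. We take $g$ and $h$ Lipschitz, fix $n$, let $\epsilon\to0$, and treat arithmetic and evaluations of $h$ as free. For algorithms that make $\epsilon^{-q}$ first-order oracle calls to $g$ and certify an $\epsilon$-solution with $\epsilon^{-p}$ pieces, we obtain the trade-off $pq=\alpha n/4$, up to additive terms $O(\alpha)$ in $p$ and $q$. A deterministic algorithm attains it for every $\alpha>0$ and every fixed ratio $q/p\ge1$. No randomized algorithm that is correct on all instances does better when the ratio is a fraction $r/s$ and $2\alpha$ is a multiple of $rs$. In particular, for $2\alpha\in\{1,\dots,n\}$ the optimal exponent of the number of calls is $\frac12\sqrt{\alpha n}$, with an error of at most $\frac32\alpha$. The leading constant comes from a bound on the number of approximate flags of a convex cone, which we prove by Fourier analysis.

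\medskip\noindent
{\bf Keywords:} DC programming $\cdot$ Global optimization $\cdot$ Polyhedral approximation $\cdot$ Oracle complexity

\medskip\noindent
{\bf Mathematics Subject Classification:} 90C26 $\cdot$ 90C60 $\cdot$ 52A27
\end{abstract}

\section{Introduction}

We study the global solution of the difference of convex (DC) programming problem
\begin{equation}\tag{P}\label{P}
\min_{x\in X}\ (g(x)-h(x)),
\end{equation}
where $X\subseteq\R^n$ is a box and $g,h$ are convex. When $g$ is polyhedral, \eqref{P} can be solved exactly by the method of L\"ohne and Wagner \cite{LW}. Pirani and Ulus \cite{PU} therefore replace a general $g$ by a polyhedral underestimator. Their first two algorithms approximate $g$ within $\epsilon$ on all of $X$. Their third cuts only at minimizers of the current relaxation, and it is much faster on most of their non-polyhedral examples. Such methods have two costs: the number of evaluations of $g$, and the number of pieces of the underestimator, which governs the size of the polyhedral problem.

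For Lipschitz $g$, a uniform approximation with $O(\epsilon^{-n/2})$ pieces always exists \cite{BI}. For twice continuously differentiable $g$, Pirani \cite{Pirani} bounds the number of iterations of the third algorithm by $O(\epsilon^{-d/2})$, where $d\le n$ is the dimension spanned by the ranges of the Hessians of $g$. These bounds do not involve $h$. They miss the reason for refining locally, which is that a given problem may be solved by an underestimator with very few pieces. It is natural to ask whether an algorithm can compete with the smallest such underestimator.

Related questions have positive answers. In Lipschitz optimization there are nearly matching instance-dependent bounds \cite{BCG}. Convex curves can be approximated with logarithmic overhead \cite{DDY}. Between two explicitly given nested polytopes one can find a third of nearly minimum size \cite{Clarkson}. The work closest to ours comes from learning theory. Patel and Vempala \cite{PV} learn an intersection of $N$ halfspaces with margin $\epsilon$ in time $\exp(O(\sqrt{n\ln N\ln(1/\epsilon)}))$, times polynomial factors. This matches known lower bounds for learning up to logarithmic factors in the exponent.

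We show that an expression of the same form governs \eqref{P}, and we find its exact leading constant. Fix $n\ge2$ and suppose that $N=\epsilon^{-\alpha}$ pieces suffice, in the sense of Definition~\ref{def:sur}. For $2\alpha\in\{1,\dots,n\}$, the optimal number of oracle calls to $g$ is
\[
\epsilon^{-\frac12\sqrt{\alpha n}}=\exp\Big(\tfrac12\sqrt{n\ln N\ln(1/\epsilon)}\Big)
\]
up to a factor $N^{3/2+o(1)}$. So for small $\alpha/n$ one can do far better than $\epsilon^{-n/2}$, but no polynomial in $N$ of degree independent of $n$ is enough. This is one point of a trade-off. More calls buy a smaller underestimator, and the product of the two exponents is $\alpha n/4$ to leading order, under the divisibility condition of Theorem~\ref{thm:main}. Our algorithm makes exhaustive searches between oracle calls, so these results concern information and not running time. We also show that the third algorithm of \cite{PU} can take $\Omega(\epsilon^{-(n-2)/2})$ iterations when $2n$ pieces suffice.

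The upper bound rests on finding a large, nearly nonpositive submatrix in a matrix of low rank. The density theorem of Fox, Pach and Suk \cite{FPS} gives such a submatrix with an exponent linear in the dimension. As in \cite{PV}, we obtain a square root by conditioning on a few random constraints and charging their effect to a volume. Two further steps give the sharp constant. First, we show that a $d$-dimensional cone has only $O(\rho^{-d/2})$ chains of faces of a fixed length at resolution $\rho$, whereas comparing volumes suggests $\rho^{-d}$. Second, we apply this bound at many scales, which lets us divide the cost between rows and columns as we wish.

Section~\ref{sec:pre} defines the problem and states the main theorem. Section~\ref{sec:sub} proves the results on chains and submatrices. Section~\ref{sec:alg} presents and analyzes the algorithm, and Section~\ref{sec:hard} constructs the hard instances. Section~\ref{sec:conc} lists the cases that we do not settle.

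\section{Preliminaries and problem definition}\label{sec:pre}

Vectors are compared entrywise, and $\one$ is the vector of ones. The support function of a compact set $K$ is $\sigma_K(x)=\max_{w\in K}\ip wx$. A polyhedral convex function \emph{has $N$ pieces} if it is a maximum of at most $N$ affine functions. We write $H$ and $I$ for entropy and mutual information, with natural logarithms, and use the chain rule and the data processing inequality freely \cite{CT}. We need four classical facts.

\begin{lemma}\label{lem:facts}
\begin{enumerate}[(a)]
\item \cite{BF} A nonnegative affine function on a compact convex set of dimension at most $d$ is everywhere at most $d+1$ times its value at the centroid.
\item \cite{Rado} Every finite nonempty $R\subseteq\R^d$ has a \emph{centerpoint}: a point $z$ in its convex hull such that each closed halfspace containing $z$ contains at least $|R|/(d+1)$ points of $R$.
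\item \cite[Theorem 2.1]{Bubeck} If a convex function varies by at most $4$ on a box in $\R^n$, the center-of-gravity method minimizes it within $\eta\le1/2$ using $O(n\ln(1/\eta))$ first-order oracle calls.
\item \cite{BEHW} For fixed $d$, any probability measure on $\R^d$ and $\delta\le1/2$, a sample of $O(\delta^{-1}\ln(1/\delta))$ independent points meets every closed halfspace of measure at least $\delta$, with probability at least $1-\delta$.
\end{enumerate}
\end{lemma}

\subsection{Problem definition}

\begin{assumption}\label{ass}
$X=[-1,1]^n$, the functions $g,h:\R^n\to\R$ are convex and $1$-Lipschitz for $\norm\cdot_\infty$, and $g(0)=h(0)=0$.
\end{assumption}

Other boxes and Lipschitz constants reduce to this case by scaling. An algorithm knows $h$ and $\epsilon$. It accesses $g$ through an oracle that returns $g(x)$ and some $c\in\partial g(x)$ at a chosen $x\in X$. The oracle is part of the instance. We write $f=g-h$ and $z^*=\min_Xf\in[-2,0]$. An \emph{underestimator} is a polyhedral convex function that is at most $g$ on $X$.

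\begin{definition}
A point $\hat x\in X$ is an \emph{$\epsilon$-solution} if $f(\hat x)\le z^*+\epsilon$. A \emph{certificate} for $\hat x$ is an underestimator $\hat g$ with $f(\hat x)\le\min_X(\hat g-h)+\epsilon$.
\end{definition}

\begin{definition}\label{def:sur}
An underestimator $\bar g$ is an \emph{$\epsilon$-surrogate} if $g(x)-\bar g(x)\le\epsilon$ for every $x\in X$ with $\bar g(x)-h(x)\le z^*+\epsilon$.
\end{definition}

A point with a certificate is an $\epsilon$-solution. A surrogate passes the stopping test of \cite[Algorithm 3]{PU} at all minimizers of $\bar g-h$, and at every other point where $\bar g-h$ is at most $z^*+\epsilon$. The uniform $\epsilon$-underestimators of \cite{PU} are examples, but a surrogate may be crude wherever $f$ is large.

A \emph{tangent cut} is a function $x\mapsto g(x_0)+c^\T(x-x_0)$ with $x_0\in X$ and $c\in\partial g(x_0)$.

\begin{lemma}\label{lem:tan}
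Every affine function $w$ with $w\le g$ on $X$ is dominated on $X$ by a tangent cut.
\end{lemma}
\begin{proof}
Let $x_0$ minimize $g-w$ over $X$. Some $c\in\partial g(x_0)$ satisfies $(c-\nabla w)^\T(x-x_0)\ge0$ on $X$, and $g(x_0)\ge w(x_0)$. Add the two inequalities.
\end{proof}

\begin{definition}
Fix $n$ and $\alpha>0$. A pair $(q,p)$ of nonnegative numbers is \emph{attainable} if a possibly randomized algorithm has the following properties as $\epsilon\to0$.
\begin{enumerate}[(i)]
\item On every instance satisfying Assumption~\ref{ass}, it returns an $\epsilon$-solution and a certificate with probability at least $2/3$.
\item On every such instance that has an $(\epsilon/2)$-surrogate with $\epsilon^{-\alpha}$ pieces, it makes at most $\epsilon^{-q-o(1)}$ oracle calls and returns at most $\epsilon^{-p-o(1)}$ pieces. The $o(1)$ terms do not depend on the instance.
\end{enumerate}
\end{definition}

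\begin{theorem}\label{thm:main}
Let $n\ge2$, $\alpha>0$ and $\mu\ge1$.
\begin{enumerate}[(a)]
\item A deterministic algorithm that does not know $\alpha$ attains
\[
p=\tfrac12\sqrt{\alpha(n+2)/\mu}+\alpha,\qquad q=\mu p .
\]
\item Suppose that $\mu=r/s$ and $2\alpha=crs$ for positive integers $c,r,s$. Then every attainable pair satisfies
\[
q/\sqrt\mu+\sqrt\mu\,\min\{p,q\}\ \ge\ \sqrt{\alpha n}-\tfrac52\alpha .
\]
\end{enumerate}
In particular, if $2\alpha\in\{1,\dots,n\}$, the infimum of the attainable $q$ lies between $\frac12\sqrt{\alpha n}-\frac54\alpha$ and $\frac12\sqrt{\alpha n}+\frac32\alpha$.
\end{theorem}

The line $q/\sqrt\mu+\sqrt\mu\,p=\sqrt{\alpha n}$ is tangent to the hyperbola $pq=\alpha n/4$ at the point with $q=\mu p$. So for fixed $\mu$, parts (a) and (b) agree up to $O(\alpha)$, with a constant independent of $n$. They are proved in Sections~\ref{sec:alg} and~\ref{sec:hard}. The last statement is the case $\mu=1$, because $\sqrt{\alpha(n+2)}\le\sqrt{\alpha n}+\alpha$ when $\alpha n\ge1$.

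\section{Large submatrices of low-rank matrices}\label{sec:sub}

A matrix has \emph{affine rank at most $d$} if its rows together with $\one$ span a space of dimension at most $d$, and the same holds for its columns. This property is preserved by passing to a submatrix and by applying one affine map to all entries. The aim of this section is the following result.

\begin{theorem}\label{thm:sub}
Fix $d\in\mathbb N$, $\mu\ge1$ and $B>0$, and put $A=1+d/(16\mu B)$. Let $M\in[-1,1]^{\cX\times\cY}$ have affine rank at most $d$, with $|\cX|,|\cY|\le\eta^{-d}$. Suppose that at least a fraction $\delta>0$ of its entries are nonpositive. Then there are $R\subseteq\cX$ and $S\subseteq\cY$ with $M\le\eta$ on $R\times S$ and
\[
\min\big\{(|R|/|\cX|)^{1/\mu},\ |S|/|\cY|\big\}\ \ge\ \delta^A\eta^{B+o(1)}
\]
as $\eta\to0$, uniformly in $M$ and $\delta$.
\end{theorem}

\subsection{Counting chains in a cone}

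Let $\cY$ be finite, let $E\subseteq\R^{\cY}$ be a $d$-dimensional subspace containing $\one$, and let $0<\rho<1/2$. Call $z,z'$ \emph{close} if $z\le2z'$ and $z'\le2z$. Fix a maximal set $\cZ\subseteq E\cap[\rho,1]^{\cY}$ that contains $\one$ and $\rho\one$ and in which no two distinct points are close. It is finite, and every point of $E\cap[\rho,1]^{\cY}$ is close to a point of $\cZ$. One may think of $\cZ$ as the set of faces of the cone $C=E\cap\R^{\cY}_+$ at resolution $\rho$.

\begin{theorem}\label{thm:chain}
For $\nu\ge1$ and $J\in\mathbb N$, the number of sequences $z_1,\dots,z_J\in\cZ$ with $z_{j+1}\le\nu z_j$ for all $j<J$ is at most $(4\pi d(1+\nu))^{d(J+1)}\rho^{-d/2}$.
\end{theorem}

For $J=1$ this resembles known bounds on Macbeath regions \cite{AFM} and on volume growth in Hilbert geometries \cite{Tholozan}. The point here is that the power of $\rho$ does not depend on $J$.

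Let $C^*\subseteq E$ be the dual cone of $C$. For $z$ in the interior of $C$, the characteristic function of the cone \cite{Vinberg} is
\[
\varphi(z)=\int_{C^*}e^{-z^\T u}\,du .
\]
It is finite, positive, decreasing in $z$, and homogeneous of degree $-d$. Part (b) of the next lemma applies the contour argument of Fej\'er and Riesz \cite{FR} along each ray of $C$.

\begin{lemma}\label{lem:lap}
\begin{enumerate}[(a)]
\item For $z\in\cZ$, the set $\{p\in E:0\le p\le z\}$ has volume at least $d^{-d}/\varphi(z)$.
\item Let $F(u)=\sum_{z\in\cZ}c_ze^{-z^\T u}$ on $C^*$, with real $c_z$, and let $\mathcal LF(p)=\int_{C^*}e^{-p^\T u}F(u)\,du$. Then $\int_C(\mathcal LF)^2\le(2\pi)^d\int_{C^*}F^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The set $\Omega=\{u\in C^*:z^\T u\le1\}$ has volume $\varphi(z)/d!$. Choose $u_1,\dots,u_d\in\Omega$ maximizing $\Delta=|\det(u_1,\dots,u_d)|$. The simplex with vertices $0,u_1,\dots,u_d$ lies in $\Omega$, so $\Delta\le\varphi(z)$. By Cramer's rule, each $u\in\Omega$ is a combination of the $u_i$ with coefficients in $[-1,1]$. Suppose that $|(p-z/2)^\T u_i|\le1/(2d)$ for all $i$. Then $0\le p^\T u\le1$ for all $u\in C^*$ with $z^\T u=1$, and hence $0\le p\le z$. These $p$ form a set of volume $d^{-d}/\Delta$.

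(b) Fix a unit vector $\omega$ in the interior of $C$. Polar coordinates give
\[
\Phi(\zeta):=\mathcal LF(\zeta\omega)=(d-1)!\sum_zc_z\int_{v\in C^*,\ \norm v_2=1}(\zeta\,\omega^\T v+z^\T v)^{-d}\,dv .
\]
Both $\omega^\T v$ and $z^\T v$ are bounded below by positive constants. Thus $\Phi$ is holomorphic near the closed right half-plane, and is $O(|\zeta|^{-d})$ there. Cauchy's theorem for $\Phi(\zeta)^2\zeta^{d-1}$ on the first quadrant yields
\[
\int_0^\infty\Phi(t)^2t^{d-1}dt=i^d\int_0^\infty\Phi(it)^2t^{d-1}dt\le\int_0^\infty|\Phi(it)|^2t^{d-1}dt .
\]
Here $\Phi(it)$ is the value at $t\omega$ of the Fourier transform of $F$, extended by zero outside $C^*$. Integrate over $\omega$ and apply Plancherel's theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chain}]
Consider the symmetric matrix $\Gamma_{zz'}=\varphi(z+z')/\sqrt{\varphi(z)\varphi(z')}$ indexed by $\cZ$. Its entries are positive, so its operator norm $\lambda$ is an eigenvalue with a nonnegative unit eigenvector $c$. For $F(u)=\sum_zc_z\varphi(z)^{-1/2}e^{-z^\T u}$ we have
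\[
\int_{C^*}F^2=c^\T\Gamma c=\lambda,\qquad\mathcal LF(z)=\varphi(z)^{1/2}\lambda c_z\quad(z\in\cZ).
\]
The sets $\{p\in E:z/2\le p\le z\}$, $z\in\cZ$, are disjoint, since no two points of $\cZ$ are close. The set belonging to $z$ has volume at least $(2d)^{-d}/\varphi(z)$, and $\mathcal LF\ge\mathcal LF(z)$ on it. Lemma~\ref{lem:lap}(b) gives $(2d)^{-d}\lambda^2\le(2\pi)^d\lambda$, that is, $\lambda\le(4\pi d)^d$.

Extend a sequence as in the statement by $z_0=\one$ and $z_{J+1}=\rho\one$. Then $z_j+z_{j+1}\le(1+\nu)z_j$ for $0\le j\le J$, so
\[
\prod_{j=0}^J\Gamma_{z_jz_{j+1}}\ge\prod_{j=0}^J(1+\nu)^{-d}\sqrt{\frac{\varphi(z_j)}{\varphi(z_{j+1})}}=(1+\nu)^{-d(J+1)}\rho^{d/2}.
\]
The sum of these products over all sequences is at most $(\Gamma^{J+1})_{\one,\rho\one}\le\lambda^{J+1}$.
\end{proof}

\subsection{A single scale}

The next lemma places a random small entry of a positive matrix inside a submatrix of small entries. It bounds the information that this reveals about the row and the column.

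\begin{lemma}\label{lem:scale}
Let $0<\rho<1/2$, and let $P\in[\rho,1]^{\cX\times\cY}$ have affine rank at most $d$. Let $(\rx,\ry)$ be a random pair with $P(\rx,\ry)\le2\rho$, let $1\ge a\ge b>0$, and let $J\in\mathbb N$. There is a random variable $W$ with $O(\rho^{-d/2})$ values and the following properties.
\begin{enumerate}[(i)]
\item If a row $x$ and a column $y$ each have positive probability given the same value of $W$, then $P(x,y)=O(\rho)$.
\item The quantity $\gamma=I(\rx;\ry)-I(\rx;\ry\mid W)$ is nonnegative, and
\[
aI(\rx;W)+bI(\ry;W)\le\frac{a(J+1)}2\,\gamma+\frac{bd}{2J}\ln\frac1\rho+O(1).
\]
\end{enumerate}
The implied constants depend only on $d$ and $J$.
\end{lemma}
\begin{proof}
Let $E$ be spanned by $\one$ and the rows $P_x$, and take $\cZ$ as above. Put $\kappa=2(d+1)$ and $\lambda_j=2(2\kappa)^{J-j}$ for $0\le j\le J$. For $z\in\cZ$ and $y\in\cY$ define
\[
F_j(z,y)=\{p\in E\cap[\rho,1]^{\cY}:\ p\le\kappa z,\ p(y)\le\lambda_j\rho\}.
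\]
If this set is nonempty, let $\tau=\tau_j(z,y)\in\cZ$ be close to its centroid. By Lemma~\ref{lem:facts}(a),
\begin{equation}\label{eq:tau}
p\le\kappa\tau\ \text{ for all }p\in F_j(z,y),\qquad\tau\le2\kappa z,\qquad\tau(y)\le2\lambda_j\rho .
\end{equation}

\emph{Construction.} We define random $Z_0=\one,Z_1,\dots,Z_J\in\cZ$ with $P_\rx\le\kappa Z_j$, such that the whole sequence is independent of $\ry$ given $\rx$. Suppose that $V_j=(Z_0,\dots,Z_{j-1})$ is defined. Then $P_\rx\in F_j(Z_{j-1},\ry)$, so we may put
\[
T_j=\tau_j(Z_{j-1},\ry),\qquad W_j=(V_j,T_j).
\]
Call a conditional law of $Z_j$ given $(\rx,V_j)$ \emph{admissible} if $P_\rx\le\kappa Z_j$ almost surely and $(V_j,Z_j)$ has the same law as $W_j$. Admissible laws form a compact set. By \eqref{eq:tau}, it contains the conditional law of $T_j$. Draw $Z_j$, with fresh randomness, from an admissible law that minimizes $\iota_j=I(\rx;Z_j\mid V_j)$.

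Since $(V_j,Z_j)$ is distributed as $W_j$, we have $Z_j\le2\kappa Z_{j-1}$. By Theorem~\ref{thm:chain}, each $W_j$ takes $O(\rho^{-d/2})$ values, and
\begin{equation}\label{eq:ent}
\sum_{j=1}^JH(T_j\mid V_j)=H(Z_1,\dots,Z_J)\le\frac d2\ln\frac1\rho+O(1).
\end{equation}
If $x$ and $y$ are each possible given the same value of $W_j$, then \eqref{eq:tau} gives
\begin{equation}\label{eq:rect}
P(x,y)\le\kappa T_j(y)\le2\kappa\lambda_j\rho=\lambda_{j-1}\rho .
\end{equation}
So every $W_j$ satisfies (i).

\emph{Information bounds.} Write $s_j=I(\ry;V_j)$ and $t_j=I(\rx;T_j\mid V_j)$. Recall that $V_j$ is independent of $\ry$ given $\rx$, and that $T_j$ is a function of $(V_j,\ry)$. The chain rule gives
\[
I(\rx;W_j)=\sum_{i<j}\iota_i+t_j,\qquad I(\ry;W_j)=s_j+H(T_j\mid V_j),
\]
and $\gamma_j:=I(\rx;\ry)-I(\rx;\ry\mid W_j)=s_j+t_j\ge0$.

We claim that $\iota_i\le\gamma_j$ whenever $1\le i\le j$. For $i=j$, minimality gives $\iota_j\le t_j$. For $i<j$, draw $\ry'$ from the law of $\ry$ given $W_j$, conditionally independently of $\rx$. Then $(W_j,\ry')$ is distributed as $(W_j,\ry)$, and so $(V_i,\ry')$ is distributed as $(V_i,\ry)$. By \eqref{eq:rect}, $P(\rx,\ry')\le\lambda_i\rho$, so $P_\rx\in F_i(Z_{i-1},\ry')$. The conditional law of $\tau_i(Z_{i-1},\ry')$ is therefore admissible at step $i$, and
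\[
\iota_i\le I(\rx;\ry'\mid V_i)\le I(\rx,V_j;\ry')=s_j+I(\rx;\ry'\mid V_j)\le s_j+t_j .
\]
This proves the claim.

Consequently $\iota_i\le(\gamma_i+\gamma_j)/2$ for $i<j$, and the sum of $\iota_i$ over all pairs $i<j$ is at most $\frac{J-1}2\sum_j\gamma_j$. Using $b\le a$, we obtain
\[
\sum_{j=1}^J\big(aI(\rx;W_j)+bI(\ry;W_j)\big)\le\frac{a(J+1)}2\sum_{j=1}^J\gamma_j+b\sum_{j=1}^JH(T_j\mid V_j).
\]
By \eqref{eq:ent}, some $W_j$ satisfies (ii).
\end{proof}

\subsection{Combining the scales}

Lemma~\ref{lem:scale} controls one weighted sum of two costs. To control both costs, we use it at many scales and adjust the weights at each, as in Blackwell's approachability argument \cite{Blackwell}.

\begin{proof}[Proof of Theorem~\ref{thm:sub}]
All implied constants depend only on $d,\mu,B$. Put $L=\ln(1/\eta)$, $k=\lceil\sqrt L\rceil$ and $\beta=L^{3/4}$. Let $\rho=\eta^{1/k}/c_0$, with a constant $c_0\ge4$ fixed in Step 2. Then $\ell:=\ln(1/\rho)=L/k+O(1)=O(\sqrt L)$.

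Call a nonpositive entry an \emph{edge}, and let $e(R,S)$ count the edges in $R\times S$. When $e(R,S)\ge1$, define
\[
u=\frac1\mu\ln\frac{|\cX|}{|R|}+A\ln\frac{|R||S|}{e(R,S)},\qquad
v=\ln\frac{|\cY|}{|S|}+A\ln\frac{|R||S|}{e(R,S)},\qquad
\Psi=\beta\ln\big(e^{u/\beta}+e^{v/\beta}\big).
\]
Thus $u,v\le\Psi$, and $\Psi(\cX,\cY)\le A\ln(1/\delta)+\beta$. Suppose that passing to a submatrix divides $|R|$, $|S|$ and $e(R,S)$ by $e^\xi$, $e^\chi$ and $e^\zeta$. The changes in $u$ and $v$ then satisfy
\begin{equation}\label{eq:inc}
\max\{\Delta u,\Delta v\}\le A\zeta-(A-1)(\xi+\chi),\qquad|\Delta u-\Delta v|\le\xi+\chi .
\end{equation}

Starting from $\cX\times\cY$, we perform at most $k$ rounds. After $j$ rounds we hold a submatrix $R\times S$ that contains an edge and on which $|M|\le\eta^{j/k}$. To describe the next round, rescale so that $|M|\le1$ on $R\times S$.

\emph{Step 1: making the matrix almost nonnegative.} The rows lie in the unit ball of a normed space of dimension at most $d$. So they split into at most $D=O(\rho^{-d})$ classes of $\ell_\infty$-diameter at most $\rho$, and so do the columns. Let $\delta'=e(R,S)/(|R||S|)$. Delete the row classes with fewer than $\delta'|R|/(4D)$ members and the column classes with fewer than $\delta'|S|/(4D)$ members. At least half of the edges survive, so by \eqref{eq:inc}, $\Psi$ grows by at most $A\ln2$.

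If a surviving entry is at most $-2\rho$, then $M\le0$ on the product of its row class $R_0$ and its column class $S_0$, and we stop. Since $A\ge1$, both $\frac1\mu\ln(|\cX|/|R_0|)$ and $\ln(|\cY|/|S_0|)$ exceed the value of $\Psi$ at the start of the round by at most $O(\ell)$.

\emph{Step 2: gaining one scale.} Otherwise, write $R\times S$ for the surviving submatrix. On it, $P=(M+4\rho)/2$ has entries in $[\rho,1]$, and $P\le2\rho$ on edges. Let $(\rx,\ry)$ be a uniformly random edge. Put
\[
w_1=\frac{e^{u/\beta}}{e^{u/\beta}+e^{v/\beta}},\qquad w_2=1-w_1,\qquad a=\frac{w_1}\mu,\qquad b=w_2 .
\]
Apply Lemma~\ref{lem:scale} with $J=\lceil\min\{a,b\}\,d/(2B)\rceil=O(1)$, transposing if $a<b$. As $ab\le1/(4\mu)$, we have $\max\{a,b\}(J+1)/2\le abd/(4B)+1\le A$. Hence
\begin{equation}\label{eq:W}
aI(\rx;W)+bI(\ry;W)\le A\gamma+B\ell+O(1).
\end{equation}

Given $W$, label each possible row $x$ with the smaller of $\lfloor-\log_2\Pr(\rx=x\mid W)\rfloor$ and $\lceil\log_2|\cX|\rceil$. At most $2^{i+1}$ rows have label $i$. Label the columns in the same way. Let $\omega$ consist of $W$ and the labels of $\rx$ and $\ry$, and let $R'\times S'$ consist of the rows and columns with these labels. This submatrix is determined by $\omega$ and contains the edge $(\rx,\ry)$. By Lemma~\ref{lem:scale}(i), $|M|\le c_0\rho=\eta^{1/k}$ on it for a suitable constant $c_0$. So any of its possible values can end the round.

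\emph{Step 3: choosing the submatrix.} There are $O(L)$ labels. Therefore
\[
\Ex\ln|R'|\le H(\rx\mid W)+\ln2,\qquad\Ex\ln|S'|\le H(\ry\mid W)+\ln2,
\]
\[
\Ex\ln e(R',S')\ge H(\rx,\ry\mid\omega)\ge H(\rx,\ry\mid W)-O(\ln L).
\]
We also have $H(\rx)\le\ln|R|$, $H(\ry)\le\ln|S|$ and $H(\rx,\ry)=\ln e(R,S)$. In the notation of \eqref{eq:inc}, this gives $\Ex\xi\ge I(\rx;W)-\ln2$, $\Ex\chi\ge I(\ry;W)-\ln2$ and $\Ex\zeta\le I(\rx,\ry;W)+O(\ln L)$. Moreover,
\[
w_1\Delta u+w_2\Delta v=A\zeta-(A-a)\xi-(A-b)\chi,\qquad\gamma=I(\rx;W)+I(\ry;W)-I(\rx,\ry;W).
\]
With \eqref{eq:W}, these relations yield
\begin{equation}\label{eq:lin}
\Ex[w_1\Delta u+w_2\Delta v]\le B\ell+O(\ln L).
\end{equation}

If $(A-1)(\xi+\chi)\ge A\zeta$ for some value of $\omega$, choose that value. By \eqref{eq:inc}, $\Psi$ does not grow. Otherwise $|\Delta u-\Delta v|=O(\zeta)$ for all values. A value of $\omega$ forces $(\rx,\ry)$ into its submatrix, so its probability is at most $e^{-\zeta}$. The number $Q$ of values is $O(\rho^{-d/2}L^2)$, and $\Pr(\zeta>\ln Q+t)\le e^{-t}$ for $t\ge0$. Thus $\Ex\zeta^2=O(L)$. Hoeffding's lemma \cite{Hoeffding} gives
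\[
\Delta\Psi=\beta\ln\big(w_1e^{\Delta u/\beta}+w_2e^{\Delta v/\beta}\big)\le w_1\Delta u+w_2\Delta v+\frac{(\Delta u-\Delta v)^2}{8\beta}.
\]
By \eqref{eq:lin}, we can choose a value of $\omega$ with $\Delta\Psi\le B\ell+O(L^{1/4})$.

Summing over the rounds, $\Psi\le A\ln(1/\delta)+BL+O(L^{3/4})$ throughout. Either we stop in Step 1, or after $k$ rounds $|M|\le\eta$ on the current submatrix. In both cases the theorem follows.
\end{proof}

\section{An algorithm for DC programs with small surrogates}\label{sec:alg}

The algorithm bisects on the optimal value. At a trial level $t$, it tries to cover a grid with cuts that lie above $h+t$. It keeps a finite set of candidate cuts, many of which may be invalid. Theorem~\ref{thm:sub} supplies many candidates that nearly cover the same large set of grid points, and we test their centerpoint, in the spirit of \cite{BO}. If the centerpoint is valid, it covers many points. If not, it refutes many candidates.

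Let $\epsilon\le1$ and $\eta=\epsilon/14$. Identify $w=(a,b)\in\R^{n+1}$ with the function $w(x)=a^\T x+b$, so that $\max_X|w|=\norm w_1$. Every tangent cut lies in
\[
\mathcal B=\{(a,b):\norm a_1\le1,\ -2\le b\le0\}.
\]
Let $\cW\subseteq\mathcal B$ be an $\eta$-net for $\norm\cdot_1$, and let $G\subseteq X$ be an $\eta$-net for $\norm\cdot_\infty$. Comparing volumes, we may take both of size at most $(5/\eta)^{n+1}$. At level $t$, we say that $w$ \emph{covers} $x$ if $w(x)\ge h(x)+t$. The candidate set $\cW$ and the model $\hat g$ are shared by all calls of Algorithm~\ref{alg:cover}.

\begin{algorithm}[ht]
\caption{$\textsc{Cover}(t,N)$: an attempt to certify the level $t$.}\label{alg:cover}
\begin{algorithmic}[1]
\STATE $U\gets G$;
\WHILE{$U\ne\emptyset$}
\STATE $u\gets|U|$;
\WHILE{$|U|>u/2$}
\STATE $S\gets\{w\in\cW:w\text{ covers at least }u/(4N)\text{ points of }U\}$;
\IF{$S=\emptyset$}
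\STATE Evaluate $g$ on a smallest $T\subseteq U$ that no $N$ members of $\cW$ cover together;
\RETURN failure;
\ENDIF
\STATE Among all $R\subseteq S$ and $V\subseteq U$ with $w(x)\ge h(x)+t-\eta$ on $R\times V$, choose a pair that maximizes $\min\{(|R|/|S|)^{1/\mu},|V|/|U|\}$;
\STATE Let $z$ be a centerpoint of $R$, and find $y\in X$ that minimizes $g-z$ within $\eta$;
\IF{$z(y)>g(y)+\eta$}
\STATE Reject $z$: delete from $\cW$ every $w$ with $w(y)>g(y)+\eta$;
\ELSE
\STATE Accept $z$: $\hat g\gets\max\{\hat g,z-2\eta\}$ and $U\gets U\setminus V$;
\ENDIF
\ENDWHILE
\ENDWHILE
\RETURN success.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Computing an $\epsilon$-solution of \eqref{P} with a certificate.}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} Problem \eqref{P}, $\epsilon\in(0,1]$, $\mu\ge1$. Set $\hat g\equiv-1$.
\FOR{$N=1,2,4,\dots$}
\STATE $t^-\gets-2$, $t^+\gets1$, and call $\textsc{Cover}(t^+,N)$;
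\WHILE{$t^+-t^->\eta$}
\STATE $t\gets(t^-+t^+)/2$; set $t^-\gets t$ if $\textsc{Cover}(t,N)$ succeeds, and $t^+\gets t$ otherwise;
\ENDWHILE
\STATE Let $\hat x$ be the best point evaluated so far. If $f(\hat x)\le t^--5\eta+\epsilon$, return $\hat x$ and $\hat g$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

We first prove that the algorithm is correct and finite.

\begin{theorem}\label{thm:correct}
Algorithm~\ref{alg:main} stops and returns an $\epsilon$-solution with a certificate. If there is an $(\epsilon/2)$-surrogate with $N^*$ pieces, then it stops with $N<2N^*$.
\end{theorem}
\begin{proof}
An accepted $z$ removes a point from $U$. When $z$ is rejected, the halfspace $\{w:w(y)\ge z(y)\}$ is deleted from $\cW$, and it contains at least $|R|/(n+2)$ members of $R$. Hence every call of \textsc{Cover} is finite.

An accepted $z$ satisfies $\min_X(g-z)\ge-2\eta$, so $\hat g$ is always an underestimator. Since $z$ lies in the convex hull of $R$, we have $z-2\eta\ge h+t-3\eta$ on $V$. Both $\hat g$ and $h$ are $1$-Lipschitz. After a success at level $t$, we therefore have $\hat g-h\ge t-5\eta$ on $X$. In particular, the call at level $1$ fails, because $z^*\le0$. As $\hat g-h\ge-2$ from the start, we always have
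\begin{equation}\label{eq:lb}
z^*\ge\min_X(\hat g-h)\ge t^--5\eta .
\end{equation}
So the returned $\hat g$ is a certificate for $\hat x$.

Now let $\bar g$ be an $(\epsilon/2)$-surrogate with $N^*\le N$ pieces. By Lemma~\ref{lem:tan}, we may assume that its pieces are tangent cuts. For each piece, choose $w_i$ in the initial set $\cW$ within distance $\eta$ of it. Then $w_i\le g+\eta$ on $X$, so $w_i$ is never deleted. The failed call at the final level $t^+$ evaluated a point $x$ that no $w_i$ covers. By \eqref{eq:lb},
\[
\bar g(x)-h(x)<t^++\eta\le t^-+2\eta\le z^*+\epsilon/2 .
\]
The surrogate property gives $f(x)\le t^-+2\eta+\epsilon/2=t^--5\eta+\epsilon$, so the algorithm stops. Finally, a surrogate always exists, since the tangent cuts at the points of $G$ approximate $g$ within $2\eta$.
\end{proof}

Next, we count the oracle calls and the pieces.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
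By Theorem~\ref{thm:correct}, $N\le2\epsilon^{-\alpha}$ throughout. Consider the matrix $M(w,x)=(h(x)+t-w(x))/5$ on $S\times U$. Its entries lie in $[-1,1]$. Its rows are combinations of the functions $x_1,\dots,x_n,h,1$, and its columns are combinations of $a_1,\dots,a_n,b,1$. So it has affine rank at most $d=n+2$. By the definition of $S$, at least a fraction $1/(4N)\ge\epsilon^\alpha/8$ of its entries are nonpositive. Apply Theorem~\ref{thm:sub} with tolerance $\eta/5$ and $B=\frac14\sqrt{\alpha d/\mu}$. Then $A\alpha+B=\alpha+\frac12\sqrt{\alpha d/\mu}=p$, and hence
\[
|V|\ge\epsilon^{p+o(1)}|U|,\qquad|R|\ge\epsilon^{\mu p+o(1)}|S| .
\]

A \emph{phase} is one run of the inner loop of \textsc{Cover}. During a phase $u$ is fixed, so $S$ can only shrink. An acceptance removes a fraction $\epsilon^{p+o(1)}$ of $U$, and a rejection removes a fraction $\epsilon^{\mu p+o(1)}$ of $S$. Since $\ln|\cW|=O(\ln(1/\epsilon))$, a phase has at most $\epsilon^{-p-o(1)}$ acceptances and $\epsilon^{-\mu p-o(1)}$ rejections. The whole algorithm has $O(\ln^3(1/\epsilon))$ phases, and each test costs $O(\ln(1/\epsilon))$ calls by Lemma~\ref{lem:facts}(c). Only acceptances add pieces to $\hat g$.

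It remains to bound $|T|$. If $S=\emptyset$, every $N$-tuple from $\cW$ covers fewer than $u/4<|U|/2$ points of $U$. For any family of such tuples, some point of $U$ is thus missed by more than half of the family. Choosing such points repeatedly gives $|T|\le N\log_2|\cW|+1\le\epsilon^{-\alpha-o(1)}$. This is within the bound, since $\alpha\le\mu p$.
\end{proof}

\section{Hard instances}\label{sec:hard}

\subsection{A lower bound for all algorithms}

We hide a random surrogate behind a convex function whose own cuts are nearly useless. Hiding random points from an oracle is a standard device; see, for instance, \cite{BGKKLS}. The quadratic embedding that produces $\sqrt n$ also appears in lower bounds for range searching \cite{Afshani}.

Let $2\alpha=crs$, let $m\ge1$ satisfy $cm(m+1)/2\le n$, and put $D=cm$. Let $\mathbb S$ be the space of symmetric block-diagonal matrices with $c$ blocks of order $m$, with $\ip wx=\tr(wx)$. We read the first $cm(m+1)/2$ coordinates of $x\in\R^n$ as the entries of a matrix in $\mathbb S$. The other coordinates enter only through $\norm x_\infty$. Fix a real $j>cs$. For small $\theta>0$, put $\tau=j\ln(1/\theta)$ and
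\[
K=\{w\in\mathbb S:w\succ0,\ \tr w-\ln\det w\le D+\tau\},\qquad
K_0=\{w\in\mathbb S:0\prec w\preceq\Id,\ \det w\ge\theta^{cs}\}.
\]
These are compact convex sets, and $K_0\subseteq K$. Since $\ln t\le t/2$, we have $\tr w\le2(D+\tau)$ on $K$.

We use two random matrices in $\mathbb S$. The matrix $W$ is the block-diagonal part of $\frac1r\sum_{i=1}^rv_iv_i^\T$, with independent standard Gaussian $v_i\in\R^D$. Each block of $P$ is an average of $s$ matrices $uu^\T$, where all $cs$ vectors $u$ are independent and uniform on the unit sphere of $\R^m$. Thus $\tr P=c$ and $-P\in X$.

\begin{lemma}\label{lem:gauss}
For every $x\in\mathbb S$ and $w\in K$,
\begin{enumerate}[(a)]
\item $\Pr(\ip Wx\ge\sigma_{K_0}(x))\ge\theta^\alpha/60$;
\item $\Pr(\ip Wx>\sigma_K(x))\le\theta^{rj/2}$;
\item $\Pr(\ip wP<(c+2)\theta)=O(\theta^{s(D-j)/2})$, uniformly in $w$.
\end{enumerate}
\end{lemma}
\begin{proof}
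(a) Let $\Sigma\in K_0$ attain $\sigma_{K_0}(x)$, and suppose first that the $v_i$ have covariance $\Sigma$. Then $Y=\ip{W-\Sigma}x$ has the form $\sum_l\lambda_l(\xi_l^2-1)$ with independent standard normal $\xi_l$, so $\Ex Y^4\le15(\Ex Y^2)^2$. If $Y$ is not identically zero, H\"older's inequality and $\Ex Y=0$ give
\[
\frac{(\Ex Y^2)^3}{\Ex Y^4}\le(\Ex|Y|)^2=4(\Ex\max\{Y,0\})^2\le4\,\Ex Y^2\,\Pr(Y\ge0).
\]
In all cases $\Pr(Y\ge0)\ge1/60$. As $\Sigma\preceq\Id$, the joint density of these $v_i$ is at most $(\det\Sigma)^{-r/2}\le\theta^{-\alpha}$ times the standard one.

(b) For standard Gaussian $v$ and $\Sigma\succ0$ we have
\begin{equation}\label{eq:mgf}
\Ex\exp\big(\tfrac12v^\T(\Id-\Sigma^{-1})v\big)=(\det\Sigma)^{1/2}.
\end{equation}
We may assume $x\ne0$. Let $\Sigma\in K$ attain $\sigma_K(x)$. The constraint defining $K$ is active at $\Sigma$, and $x$ is a positive multiple of its gradient $\Id-\Sigma^{-1}$. By Markov's inequality and \eqref{eq:mgf}, the probability is at most $(\det\Sigma)^{r/2}e^{-r(\tr\Sigma-D)/2}=e^{-r\tau/2}$.

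(c) Put $t=s(c+2)\theta$. The event forces $u^\T w_iu<t$ for each block $w_i$ of $w$ and each of its $s$ vectors $u$. Write $u=v/\norm v_2$ with $v$ Gaussian. This inequality becomes $v^\T(\Id-w_i/t)v>0$, which has probability at most $\det(w_i/t)^{-1/2}$ by \eqref{eq:mgf}. By independence, the event has probability at most $(t^D/\det w)^{s/2}$. Finally, $\det w\ge e^{-D}\theta^j$ on $K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $m\ge0$ be the largest integer with $cm(m+1)/2\le n$. We show that every attainable pair satisfies
\begin{equation}\label{eq:line}
\frac{q+\alpha}r+\frac{\min\{p,q\}}s\ge\frac{cm}2 .
\end{equation}
Since $m+\frac32>\sqrt{2n/c}$ and $c\sqrt{rs}\le2\alpha$, multiplying \eqref{eq:line} by $\sqrt{rs}$ gives the theorem. Suppose that \eqref{eq:line} fails. Then $m\ge1$, and we can choose $j$ with
\begin{equation}\label{eq:j}
q+\alpha<rj/2,\qquad\min\{p,q\}<s(D-j)/2 .
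\end{equation}
The first inequality implies $j>cs$.

\emph{The instances.} Let $\theta=\epsilon\ln^3(1/\epsilon)$. Take $N_0=O(\theta^{-\alpha}\ln(1/\theta))$ independent copies $W_i$ of $W$, as in Lemma~\ref{lem:facts}(d) with $\delta=\theta^\alpha/60$. Let $\Pi=\{W_1,\dots,W_{N_0}\}$, and let $K_P=\{w\in K:\ip wP\ge(c+2)\theta\}$, which contains $\Id$. For nonempty compact $F\subseteq\mathbb S$, define
\[
g_F(x)=\max\{\sigma_F(x)-3\tr x,\ 1+\norm x_\infty\},\qquad h(x)=\max\{\sigma_{K_0}(x)-3\tr x-\theta,\ 1\}.
\]
We pair this $h$ with each of $g_K$, $g_{K\cup\Pi}$ and $g_{K_P}$.

With probability $1-o(1)$, the sample is \emph{good}: $\sigma_\Pi\ge\sigma_{K_0}$, and $\tr W_i\le\sigma_K(\Id)$ for all $i$. This follows from Lemma~\ref{lem:gauss}(a),(b) and $\alpha<rj/2$. For a good sample, all our functions are $\Lambda$-Lipschitz for a deterministic $\Lambda=O(\ln(1/\epsilon))$. Subtracting $1$ and dividing by $\Lambda$ gives Assumption~\ref{ass}. We keep the unscaled functions, for which the tolerance is $\Lambda\epsilon<\theta$.

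If $\sigma_F\ge\sigma_{K_0}$, then $g_F(x)-h(x)\ge\min\{\theta,\norm x_\infty\}$, with equality at $x=0$. So $g_K$ and $g_{K\cup\Pi}$ both give the optimal value $0$. For a good sample, $g_\Pi(x)-h(x)<\theta$ implies $\norm x_\infty<\theta$, and there $g_\Pi=g_{K\cup\Pi}=1+\norm x_\infty$. Thus $g_\Pi$ is a $(\Lambda\epsilon/2)$-surrogate for $g_{K\cup\Pi}$. It has $N_0+2n\le\epsilon^{-\alpha}$ pieces for small $\epsilon$, because $\alpha\ge1/2$.

Let $\Sigma$ equal $\theta\,\Id$ on the range of $P$ and $\Id$ on its orthogonal complement. Then $\Sigma\in K_0$ and $\ip\Sigma P=c\theta$. Hence
\begin{equation}\label{eq:hP}
h(-P)\ge3c-(c+1)\theta .
\end{equation}

\emph{The surrogate is invisible.} For each $x$, fix $w(x)\in K$ attaining $\sigma_K(x)$. The oracle for $g_K$ answers with an active function among $\ip{w(x)}\cdot-3\tr(\cdot)$ and $1\pm x_i$. The other two oracles give the same answer whenever it is valid. It is valid for $g_{K\cup\Pi}$ if $\sigma_\Pi(x)\le\sigma_K(x)$, and for $g_{K_P}$ if $w(x)\in K_P$.

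Run an algorithm attaining $(q,p)$ on $g_K$. This run is independent of $\Pi$ and $P$. By Lemma~\ref{lem:gauss}(b) and \eqref{eq:j}, its first $\epsilon^{-q-o(1)}$ answers are all valid for $g_{K\cup\Pi}$, except with probability $\epsilon^{-q-o(1)}N_0\theta^{rj/2}=o(1)$. So the guarantees for $g_{K\cup\Pi}$ carry over. With probability $1-o(1)$, the run on $g_K$ makes at most $\epsilon^{-q-o(1)}$ calls and returns at most $\epsilon^{-p-o(1)}$ pieces. By \eqref{eq:j}, one of two cases holds.

\emph{Case 1: $q<s(D-j)/2$.} By Lemma~\ref{lem:gauss}(c), with probability $1-o(1)$ we have $w(x)\in K_P$ at all queried points and at the output $\hat x$. The run on $g_{K_P}$ is then the same, and $g_{K_P}(\hat x)-h(\hat x)=g_K(\hat x)-h(\hat x)\ge0$. But $g_{K_P}(-P)\le3c-(c+2)\theta$, so by \eqref{eq:hP} the optimal value for $g_{K_P}$ is at most $-\theta$. For some $P$, the algorithm therefore fails on $g_{K_P}$ with probability $1-o(1)$. This is a contradiction.

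\emph{Case 2: $p<s(D-j)/2$.} With positive probability, the run on $g_K$ returns a certificate $\hat g$ with at most $\epsilon^{-p-o(1)}$ pieces. It satisfies $\hat g>h-\theta$ on $X$. By Lemma~\ref{lem:tan}, we may assume that its pieces are tangent cuts of $g_K$. Each is then a convex combination of one function $\ip w\cdot-3\tr(\cdot)$ with $w\in K$ and of functions $1\pm x_i$. By \eqref{eq:hP}, for every $P$ some piece exceeds $3c-(c+2)\theta>2$ at $-P$. The matrix $w$ of this piece must satisfy $\ip wP<(c+2)\theta$. By Lemma~\ref{lem:gauss}(c), $\hat g$ has $\Omega(\theta^{-s(D-j)/2})$ pieces. This is again a contradiction.
\end{proof}

Case 1 does not use the certificate. So for $2\alpha\in\mathbb N$, the bound $q\ge\frac12\sqrt{\alpha n}-\frac54\alpha$ also holds for algorithms that return only an $\epsilon$-solution.

\subsection{Cutting at minimizers of the relaxation}

Algorithm 3 of \cite{PU} starts with the tangent cut at the center of $X$. It repeatedly finds a minimizer $x$ of $g^k-h$, where $g^k$ is the maximum of its cuts. It stops if $g(x)-g^k(x)\le\epsilon$, and otherwise adds the tangent cut at $x$. The following example is in the spirit of Nemirovski's example for Kelley's method \cite[Section 3.3.2]{Nesterov}.

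\begin{theorem}\label{thm:PU}
For fixed $n\ge3$ and all small $\epsilon$, some instance satisfying Assumption~\ref{ass} has an $(\epsilon/2)$-surrogate with $2n$ pieces, and yet Algorithm 3 of \cite{PU} takes $\Omega(\epsilon^{-(n-2)/2})$ iterations on it, whichever minimizers it selects.
\end{theorem}
\begin{proof}
Write $x=(y,u)\in\R\times\R^{n-1}$, let $b=\sqrt n\,\epsilon\le1/10$, and put
\[
\psi=\max\{|y-\tfrac12|,\norm u_2-\tfrac12\},\quad\bar g=\max\{|y-\tfrac12|,3b\norm u_\infty\},\quad g=\max\{\psi,\bar g\},\quad h=\epsilon\norm u_2 .
\]
The oracle returns the gradient of an active term. We have $0\le h\le b$ and $\bar g-h\ge2\epsilon\norm u_2$ on $X$, and $z^*=0$. If $\bar g-h\le\epsilon$, then $\norm u_2\le1/2$ and $g=\bar g$. So $\bar g$ is the required surrogate.

The first cut is $\frac12-y$. Suppose that $g^k$ consists of this cut, possibly the cut $y-\frac12$, and cuts $v^\T u-\frac12$ with $\norm v_2=1$. Suppose also that some unit vector $e$ has distance at least $4\sqrt b$ from all these $v$, so that $v^\T e\le1-8b$. Let $x=(y,u)$ minimize $g^k-h$. Comparison with $(\frac12,0)$ gives $g^k(x)\le b$.

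If the cut $y-\frac12$ is absent, comparison with $(1,0)$ gives $y\ge1-b$. If it is present, then $g^k\ge0$, with equality at $(\frac12,(\frac12+4b)e)\in X$. Comparison with this point gives $\norm u_2\ge\frac12+4b$. In both cases $\psi(x)\ge4b>3b\norm u_\infty$. Thus $g(x)-g^k(x)\ge3b>\epsilon$, and the algorithm adds a cut of one of the same three forms.

This continues until the vectors $v$ form a $4\sqrt b$-net of the unit sphere of $\R^{n-1}$, which takes $\Omega(b^{-(n-2)/2})$ iterations. To meet Assumption~\ref{ass}, subtract $g(0)$ from $g$ and divide $g$, $h$ and $\epsilon$ by $\sqrt n$.
\end{proof}

On these instances, Algorithm~\ref{alg:main} makes $\epsilon^{-o(1)}$ calls, since Theorem~\ref{thm:main}(a) applies with every $\alpha>0$.

\section{Conclusion}\label{sec:conc}

A DC program with a small polyhedral surrogate can be solved with far fewer oracle calls than uniform approximation requires. Finding suitable cuts is nevertheless much harder than writing them down. In fixed dimension, and under the divisibility condition of Theorem~\ref{thm:main}(b), the exponents for calls and for pieces obey $pq=\alpha n/4$ up to additive errors $O(\alpha)$ in each.

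Our bounds do not match everywhere. The errors $O(\alpha)$ are of leading order when $\alpha$ is proportional to $n$. If $2\alpha$ is not an integer, the lower bound applies only after rounding $\alpha$ down. This is harmless to leading order for large $\alpha$, but it leaves a gap for bounded $\alpha$ and gives nothing for $\alpha<1/2$. We also do not control how the $o(1)$ terms depend on $n$.

Finally, Algorithm~\ref{alg:cover} finds its submatrices by exhaustive search and evaluates $h$ on a full grid. A natural next step is a method with the same exponents that accesses $h$ only through polyhedral DC subproblems, as the algorithms of \cite{PU} do.

\end{document}
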